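\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{pr}[thm]{Problem}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Qsat}{Q_{\rm sat}}
\newcommand{\Ba}{\bm a}
\newcommand{\Bb}{\bm b}
\newcommand{\Be}{\bm e}
\newcommand{\Bh}{\bm h}
\newcommand{\Bu}{\bm u}
\newcommand{\Bv}{\bm v}
\newcommand{\Bx}{\bm x}
\newcommand{\Bs}{\bm\sigma}
\newcommand{\one}{\bm 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}

\title{The number of generators of a semigroup\\ with finitely many holes}
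\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many variables must a system $A\Bx=\Bb$, $\Bx\ge0$, of $d$ equations
have, if real and integer feasibility differ for some right-hand sides but
only for finitely many? Assume that the $n$ columns of $A$ generate the
lattice $\Z^d$ and a pointed cone. The exceptional right-hand sides are
the holes of the semigroup generated by the columns. We prove that
$n\ge d+\sqrt d$ whenever the set of holes is finite and nonempty, whereas
the Doignon--Bell--Scarf theorem gives only about $d+\log_2d$. Then we use
finite projective planes to construct semigroups with exactly one hole and
at most $d+(9+o(1))d^{2/3}$ generators. Thus the lower bound $2d$
conjectured by Garc\'ia-Garc\'ia, Mar\'in-Arag\'on and Vigneron-Tenorio
fails even if $2$ is replaced by any constant larger than $1$. Finally we
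show that linear lower bounds do hold for simplicial cones, and for
homogeneous matrices with a hole of bounded degree.
\end{abstract}

\begin{quotation}
\noindent{\it Key words and phrases:} affine semigroup,
$\mathcal C$-semigroup, embedding dimension, Hilbert basis, holes, integer
feasibility problem, projective plane, saturation
\end{quotation}

\section{Introduction}

Let $A\in\Z^{d\times n}$ be a matrix whose columns $\Ba_1,\dots,\Ba_n$
generate the lattice $\Z^d$ and a pointed cone. We study the family of
systems
\begin{equation}\label{feas}
A\Bx=\Bb,\qquad \Bx\ge0,
\end{equation}
as $\Bb$ runs through $\Z^d$. A vector $\Bb$ is a {\em hole} if
\eqref{feas} has a real solution but no integral solution. For $d=1$, the
case of the Frobenius problem, the number of holes is always finite. For
$d\ge2$ it may be infinite, and \citet{TY} characterized the matrices for
which it is finite. The necessary part of their criterion
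\citep[Theorem~3.3]{TY} says that for every hole $\Bh$ and every $i$ there
is a relation
\begin{equation}\label{fill}
\Bh+\mu_i\Ba_i=\sum_{j\ne i}m_{ij}\Ba_j
\qquad\text{with integers }\mu_i\ge1,\ m_{ij}\ge0 .
\end{equation}
Indeed, without such a relation all of $\Bh,\Bh+\Ba_i,\Bh+2\Ba_i,\dots$
would be holes.

There are $n$ relations in \eqref{fill}, but the kernel of $A$ has
dimension only $n-d$. So one expects that the criterion cannot be satisfied
by a nonempty set of holes when $n$ is close to $d$. This leads to the
following problem.

\begin{pr}\label{problem}
Find the smallest number $n(d)$ of columns of such a matrix with $d$ rows
whose set of holes is finite and nonempty.
\end{pr}

Semigroups with finitely many holes have also been studied under the name
{\em $\mathcal C$-semigroups}. \citet{GMV} proved that the answer to
Problem~\ref{problem} is $2d$ if the cone is required to be the nonnegative
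orthant. They conjectured that $2d$ is a lower bound for every cone
(Conjecture~12, which is Conjecture~8 in the arXiv version). \citet{DGMV}
gave a lower bound in terms of data attached to the extreme rays of the
given semigroup. The conjecture cannot hold as stated, because one of the
contingency table models of \citet{TY} has $d=11$ and $n=16$; see
Example~\ref{exK4}. One example, however, does not tell us whether
$n(d)-d$ grows linearly.

The best earlier bound we know that depends on $d$ alone comes from the
theorem of \citet{Doignon}, \citet{Bell} and \citet{Scarf}: a system of
linear inequalities with no solution in $\Z^c$ has a subsystem of at most
$2^c$ inequalities with no solution in $\Z^c$. The integral solutions of
$A\Bx=\Bh$ form an affine lattice of dimension $n-d$. By \eqref{fill}, it
contains a solution of any $n-1$ of the inequalities $x_i\ge0$. Hence
$n\le2^{n-d}$, and $n(d)\ge d+\log_2d$. The same inequality follows from
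the bound of \citet{PS} on the projective dimension of a lattice ideal,
since $\mathcal C$-semigroups have maximal projective dimension
\citep{GORV}. So the known bounds on $n(d)-d$ were logarithmic from below
and linear from above. We show that neither is of the right order:
\begin{equation}\label{bounds}
\sqrt d\ \le\ n(d)-d\ \le\ (9+o(1))\,d^{2/3}.
\end{equation}
We do not determine the exact exponent.

Several earlier ideas are related to our proofs. The holes are known to
come in finitely many families parallel to faces of the cone
\citep{HTY,Katthan}. Our lower bound is a count of the columns that lie off
a facet, and it resembles the bound $d+\Theta(\sqrt d)$ of \citet{Mani} on
the number of vertices of an illuminated polytope. In our construction the
relations \eqref{fill} are indexed by the flags of a projective plane.
Their coefficients form a sparse matrix of rank $O(n^{2/3})$ with nonzero
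diagonal, and matrices of a similar kind were studied by \citet{CPR}. The
use of parallel strings of consecutive lattice points to keep the set of
holes finite comes from the very ample polytopes of \citet{BDGM} and
\citet{LM}. The main work in this paper is to exclude all unwanted holes
with only $O(d^{2/3})$ additional generators.

In Section~\ref{notation} we fix notation and state the main theorem.
Section~\ref{lower} proves the lower bound, in a stronger form that also
applies to infinite sets of holes. Section~\ref{construction} describes the
construction, and Section~\ref{saturation} shows that it has only one hole.
Section~\ref{special} treats simplicial cones and homogeneous matrices.

\section{Notation and the main theorem}\label{notation}

We use the notation of \citet{TY}. Let $\N=\{0,1,2,\dots\}$, and put
\begin{align*}
Q&=\N\Ba_1+\dots+\N\Ba_n, & K&=\R_+\Ba_1+\dots+\R_+\Ba_n,\\
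\Qsat&=K\cap\Z^d, & H&=\Qsat\setminus Q.
\end{align*}
Thus $H$ is the set of holes. The semigroup $Q$ is {\em saturated} if
$H=\emptyset$.

\begin{defn}
The matrix $A$ is {\em admissible} if its columns generate $\Z^d$ as a
group and some linear form is positive on every column. The
{\em codimension} of $A$ is $c=n-d$.
\end{defn}

These are the standing assumptions of \citet{TY}, and
Problem~\ref{problem} refers to admissible matrices. After a change of
basis of $\Z^d$, the cone of an admissible matrix lies in the nonnegative
orthant. So if $H$ is finite, then $Q$ is isomorphic to a
$\mathcal C$-semigroup in the sense of \citet{GMV}.

\begin{thm}\label{main}
\begin{enumerate}
\item If $A\in\Z^{d\times n}$ is admissible and $H$ is finite and
nonempty, then
\[
n\ge d+\sqrt d .
\]
\item Let $d\ge5$, and let $q$ be a prime power with
$(q+1)(q^2+q+1)\ge d-2$. Then there is an admissible matrix
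$A\in\Z^{d\times n}$ with exactly one hole and
\[
n\le d+9q^2+15q+21 .
\]
\end{enumerate}
\end{thm}

By the prime number theorem we can take $q=(1+o(1))d^{1/3}$, which gives
\eqref{bounds}. In particular $n(d)/d\to1$.

\begin{ex}\label{exK4}
The matrix for $2\times2\times2\times2$ tables with all $2$-marginals has
$16$ columns, and they generate a lattice of rank $1+4+6=11$. Its set of
holes is finite and nonempty \citep[Section~5]{TY}. Together with
Theorem~\ref{main}, this gives $15\le n(11)\le16$.
\end{ex}

\begin{ex}
For $q=9$ we obtain a semigroup with one hole, $d=912$ and
$n=1797<2d$. For $q=101$ we obtain one with $d=1{,}050{,}908$ and
$n=1{,}144{,}253<1.09\,d$.
\end{ex}

\section{A necessary condition for finiteness of the set of holes}
\label{lower}

In this section we show that a semigroup of small codimension either is
saturated or has a family of holes of almost full dimension.

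\begin{thm}\label{family}
Let $A$ be admissible of codimension $c$, and suppose that
$H\ne\emptyset$. Then there are a hole $\Bh$ and a face $G$ of $K$ such
that
\[
\dim G\ge d-c^2\qquad\text{and}\qquad \Bh+(Q\cap G)\subset H .
\]
\end{thm}

We first choose $G$ and $\Bh$. For a face $G$ of $K$ let
$Q_G=Q-(Q\cap G)$. This is the semigroup generated by all columns and the
negatives of the columns in $G$. For $\Bh\in\Qsat$ we have
$\Bh+(Q\cap G)\subset H$ if and only if $\Bh\notin Q_G$.

Let $G$ be maximal among the faces with $\Qsat\not\subset Q_G$. The face
$\{0\}$ has this property, and $K$ does not, because $Q_K=\Z^d$. Let
$\omega$ be an integral linear form that vanishes on $G$ and is positive on
$K\setminus G$. Choose $\Bh\in\Qsat\setminus Q_G$ with $\omega(\Bh)$ as
small as possible. Let $\Bb$ be the sum of the columns in $G$; it lies in
the relative interior of $G$. Put
\[
I=\{i:\Ba_i\notin G\},\qquad e=d-\dim G\ge1,\qquad c'=|I|-e .
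\]
Since $G$ contains at least $\dim G$ columns, we have $c'\le c$.

We denote images in $\R^d/\R G$ by bars. The cone $\bar K$ is pointed, has
dimension $e$, and is generated by the nonzero vectors $\bar\Ba_i$,
$i\in I$. A {\em facet form} is a linear form that is nonnegative on
$\bar K$ and defines a facet of $\bar K$. A facet contains at least $e-1$
of the generators, so
\begin{equation}\label{off}
|\{i\in I:\ell(\bar\Ba_i)>0\}|\le c'+1
\qquad\text{for every facet form }\ell .
\end{equation}

\begin{lemma}\label{relations}
For every $i\in I$ there are integers $\mu_i\ge1$ and $m_{ij}\ge0$ such
that
\begin{equation}\label{barfill}
\bar\Bh+\mu_i\bar\Ba_i=\sum_{j\in I\setminus\{i\}}m_{ij}\bar\Ba_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $G'$ be the face of $K$ that has $\Ba_i+\Bb$ in its relative interior.
It strictly contains $G$, so $\Bh+\Bv\in Q$ for some $\Bv\in Q\cap G'$. For
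a large integer $\lambda$ the vector $\Bv'=\lambda(\Ba_i+\Bb)-\Bv$ lies in
$K$, and then $\rho\Bv'\in Q$ for some integer $\rho\ge1$. Hence
\[
\Bh+\rho\lambda(\Ba_i+\Bb)=(\Bh+\Bv)+(\rho-1)\Bv+\rho\Bv'\in Q .
\]
Write this vector as a sum of columns and collect the multiples of
$\Ba_i$ on the left. For some $\mu_i\in\Z$ and $m_{ij}\in\N$ we find that
$\Bh+\mu_i\Ba_i$ equals $\sum_{j\in I\setminus\{i\}}m_{ij}\Ba_j$ plus an
integral combination of columns in $G$. Since $\Bh\notin Q_G$, we have
$\mu_i\ge1$.
\end{proof}

We fix these relations. The next lemma says that each column occurs in only
a few of them.

\begin{lemma}\label{sparse}
For every $j\in I$ there are at most $c'$ indices $i\in I\setminus\{j\}$
with $m_{ij}>0$.
\end{lemma}

\begin{proof}
First we show that $\bar\Bh-\bar\Ba_j\notin\bar K$. Otherwise
$\Bh-\Ba_j+\lambda\Bb\in\Qsat$ for a large integer $\lambda$. The form
$\omega$ is smaller at this point than at $\Bh$, so the point lies in
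$Q_G$. Then $\Bh\in Q_G$, a contradiction.

Therefore some facet form $\ell$ satisfies
$\ell(\bar\Ba_j)>\ell(\bar\Bh)\ge0$. If $m_{ij}>0$, then \eqref{barfill}
gives $\ell(\bar\Bh)+\mu_i\ell(\bar\Ba_i)\ge\ell(\bar\Ba_j)$, and so
$\ell(\bar\Ba_i)>0$. Thus the set in \eqref{off} contains all these indices
$i$, and it also contains $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{family}]
It suffices to show that $e\le c'^{\,2}$.

Suppose that $\bar\Bh\ne0$. Since $\bar K$ is pointed, there is a facet
form $\ell$ with $\ell(\bar\Bh)>0$. By \eqref{barfill}, for every $i\in I$
there is some $j$ with $m_{ij}>0$ and $\ell(\bar\Ba_j)>0$. There are at
most $c'+1$ indices $j$ with $\ell(\bar\Ba_j)>0$. By Lemma~\ref{sparse},
each of them serves at most $c'$ indices $i$. Hence
$e+c'=|I|\le c'(c'+1)$, as required.

Suppose that $\bar\Bh=0$. If $\bar\Ba_i$ lies on an extreme ray of
$\bar K$, then by \eqref{barfill} the same ray contains some $\bar\Ba_j$
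with $j\ne i$. There are at least $e$ extreme rays, so $|I|\ge2e$. Hence
$e\le c'\le c'^{\,2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, part 1]
If $H$ is finite, then the face $G$ in Theorem~\ref{family} is $\{0\}$.
Hence $d\le(n-d)^2$.
\end{proof}

\begin{rmk}
In terms of $c$ the bound reads $n\le c(c+1)$. It is stronger than
$n\le2^c$ for all $c\ge5$.
\end{rmk}

\section{Semigroups from point--line incidences}\label{construction}

Let $\cP$ be a finite set of {\em points}, $\cL$ a finite set of
{\em lines}, and $\cF\subset\cP\times\cL$ a set of {\em flags}. We write
$t\in g$ if $(t,g)\in\cF$. We assume that
\begin{itemize}
\item[a)] two distinct points lie on at most one common line;
\item[b)] every point lies on some line, and $|\cF|\ge3$.
\end{itemize}
Let $p=|\cP|$, let $m$ be the largest number of lines through a point, and
put
\[
J=p+m+1 .
\]
Since $pm\ge|\cF|\ge3$, we have $J\ge5$.

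Let $\Be_f$, $f\in\cF$, be the unit vectors of $\R^\cF$, and let $\one$ be
their sum. For a point $t$ and a line $g$ put
\[
P_t=\sum_{g'\ni t}\Be_{(t,g')},\qquad
R_g=\sum_{t'\in g}\bigl(P_{t'}-\Be_{(t',g)}\bigr).
\]
Thus $R_g$ is the indicator vector of the flags whose point lies on $g$ and
whose line is not $g$. For $\Bu\in\R^\cF$ put
\[
\nu_t(\Bu)=\min_{g\ni t}u_{(t,g)},\qquad
\nu(\Bu)=\sum_{t\in\cP}\nu_t(\Bu).
\]
The function $\nu$ is nondecreasing in each coordinate, and
\begin{equation}\label{nu}
\nu(\Bu+s\one)=\nu(\Bu)+ps,\qquad \nu(P_t)=1,\qquad \nu(R_g)=0 .
\end{equation}

We work in $\Z^d=\Z^\cF\times\Z\times\Z$, so $d=|\cF|+2$. We call $j$ the
{\em height} and $k$ the {\em level} of a vector $(\Bu,j,k)$. Consider the
following vectors, where $i$ runs through integers:
\begin{align}
\Ba_f&=(\Be_f,\,0,\,0), && f\in\cF; \tag{G1}\\
\Bb_t&=(P_t,\,1,\,0), && t\in\cP; \tag{G2}\\
&\phantom{{}={}}(-R_g,\,i,\,1), && g\in\cL,\quad 0\le i\le2; \tag{G3}\\
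&\phantom{{}={}}(-P_t,\,i,\,1), && t\in\cP,\quad 0\le i\le1; \tag{G4}\\
&\phantom{{}={}}(-(r-1)\one,\,i,\,r), &&
   r\in\{1,2,3\},\quad 0\le i\le rJ-(r-1)p. \tag{G5}
\end{align}
In (G3)--(G5), the vectors with a fixed $g$, $t$ or $r$ form a
{\em string}. We write $\Bv_i=(0,i,1)$, $0\le i\le J$, for the members of
the string with $r=1$, and we put
\[
\Bh=\Bv_3=(0,3,1).
\]

\begin{defn}\label{defA}
Let $Q'$ be the semigroup generated by all vectors (G1)--(G5). Let $A$ be
the matrix whose columns are these vectors except $\Bh$, and let $Q$ be
the semigroup generated by the columns of $A$.
\end{defn}

Since $rJ-(r-1)p=p+r(m+1)$, there are $3p+6m+9$ vectors in (G5). Hence
\begin{equation}\label{count}
n-d=6p+3|\cL|+6m+6 .
\end{equation}
So the dimension counts flags, while the codimension counts only points and
lines.

\begin{lemma}\label{level0}
If $(\Bu,j,0)$ is a nonnegative real combination of the vectors {\rm(G1)}
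and {\rm(G2)}, then $\Bu\ge0$ and $0\le j\le\nu(\Bu)$. Conversely, an
integral vector $(\Bu,j,0)$ that satisfies these inequalities is a
nonnegative integral combination of these vectors.
\end{lemma}

\begin{proof}
A nonnegative combination is determined by the coefficients $\delta_t$ of
the vectors $\Bb_t$. The only conditions on them are
$0\le\delta_t\le\nu_t(\Bu)$ and $\sum_t\delta_t=j$.
\end{proof}

\begin{prop}\label{onehole}
The matrix $A$ is admissible, $\Bh\notin Q$, and $Q'=Q\cup\{\Bh\}$.
\end{prop}

\begin{proof}
The columns $\Ba_f$, $\Bv_0$ and $\Bv_1$ generate $\Z^d$. The linear form
$\sum_fu_f+(|\cF|+1)k$ is positive on all vectors (G1)--(G5). So $A$ is
admissible.

Suppose that $\Bh\in Q$. Since $\Bh$ has level $1$, it is the sum of one
column $(-\Bu,i,1)$ and some columns of level $0$. By Lemma~\ref{level0},
$0\le3-i\le\nu(\Bu)$. For a column (G3) we have $\nu(\Bu)=0$ and $i\le2$.
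For a column (G4) we have $\nu(\Bu)=1$ and $i\le1$. For a column $\Bv_i$ we
have $\nu(\Bu)=0$ and $i\ne3$. Each case is a contradiction.

For the last claim it suffices to show that $\Bh+\Bv\in Q$ for every vector
$\Bv$ in (G1)--(G5), because then $Q\cup\{\Bh\}$ is closed under addition.
For a flag $(t,g)$ we have
\begin{equation}\label{flagrel}
\Bh+\Ba_{(t,g)}=(-R_g,2,1)+\Bb_t+
\sum_{\substack{t'\in g\\ t'\ne t}}\
\sum_{\substack{g'\ni t'\\ g'\ne g}}\Ba_{(t',g')} .
\end{equation}
For a point $t$ we have $\Bh+\Bb_t=\Bv_4+\sum_{g\ni t}\Ba_{(t,g)}$.
Finally, let $\Bv$ belong to a string, and put $\bm\eta=(0,1,0)$. If $\Bv$
has height $0$ or $\Bv=\Bv_4$, then $\Bv+\bm\eta$ is a column and
$\Bh+\Bv=\Bv_2+(\Bv+\bm\eta)$. In all other cases, including $\Bv=\Bh$,
the vector $\Bv-\bm\eta$ is a column and $\Bh+\Bv=\Bv_4+(\Bv-\bm\eta)$.
\end{proof}

\section{Saturation of the enlarged semigroup}\label{saturation}

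In this section we prove that $\Bh$ is the only hole.

\begin{thm}\label{normal}
The semigroup $Q'$ is saturated.
\end{thm}

We will rewrite membership in $Q'$ as a covering problem, in which the
negative entries of $\Bu$ have to be covered by the vectors $R_g$, $P_t$
and $\one$. Covering by lines is not an integral problem in general. The
strings (G5) are chosen so that a fractional solution can always be
replaced by one in which all lines pass through one point. A solution of
that form can be rounded.

Fix an integral vector $(\Bu,j,k)$.

\begin{defn}
A {\em plan} is a triple $(x,w,s)\in\R_+^\cL\times\R_+^\cP\times\R_+$ such
that
\[
3s\le2(k-X),\qquad\text{where } X=\sum_gx_g+\sum_tw_t .
\]
Its {\em supply} is $\Bs=s\one+\sum_gx_gR_g+\sum_tw_tP_t$, that is,
\begin{equation}\label{supply}
\sigma_{(t,g)}=s+w_t+\sum_{g'\ni t,\ g'\ne g}x_{g'} .
\end{equation}
The plan is {\em feasible} if $\Bu+\Bs\ge0$. Its {\em value} is
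\begin{equation}\label{value}
V=T+\nu(\Bu+\Bs),\qquad\text{where }
T=2\sum_gx_g+\sum_tw_t+J(k-X)-ps .
\end{equation}
\end{defn}

By \eqref{nu}, the value does not depend on $s$.

\begin{lemma}\label{plans}
\begin{enumerate}
\item If $(\Bu,j,k)$ lies in the cone generated by $Q'$, then $j\ge0$ and
there is a feasible plan of value at least $j$.
\item If $j\ge0$ and there is an integral feasible plan of value at least
$j$, then $(\Bu,j,k)\in Q'$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Write $(\Bu,j,k)$ as a nonnegative real combination of (G1)--(G5). All
heights are nonnegative, so $j\ge0$. Let $x_g$, $w_t$ and $z_r$ be the sums
of the coefficients on the strings in (G3), (G4) and (G5), respectively.
Put $s=z_2+2z_3$. Then $k-X=z_1+2z_2+3z_3$, so $(x,w,s)$ is a plan. The
strings contribute a vector $(-\Bs,j',k)$ with $j'\le T$. The remainder
$(\Bu+\Bs,j-j',0)$ is a nonnegative combination of (G1) and (G2). By
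Lemma~\ref{level0} the plan is feasible and $j\le V$.

2. We have $0\le s\le2(k-X-s)$. Hence there are $k-X-s$ numbers
$r\in\{1,2,3\}$ such that the sum of the numbers $r-1$ is $s$. The sum of
the numbers $r$ is then $k-X$. For each of them take one vector from the
corresponding string in (G5). Also take $x_g$ vectors from the string of
$g$ and $w_t$ vectors from the string of $t$, with repetitions allowed. The
sum is $(-\Bs,j',k)$, and by choosing the heights we can make $j'$ any
integer between $0$ and $T$. We take $j'=\min(j,T)$. Then
$(\Bu+\Bs,j-j',0)\in Q'$ by Lemma~\ref{level0}.
\end{proof}

Let
\[
D=\max_{f\in\cF}(-u_f).
\]
If $D$ is small, then no lines are needed.

\begin{lemma}\label{small}
Suppose that $k\ge0$ and $3D\le2k$. Then $(0,0,\max(D,0))$ is an integral
feasible plan, and no plan has a larger value.
\end{lemma}

\begin{proof}
The triple is a feasible plan by the definitions, and its value is
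$Jk+\nu(\Bu)$. For any plan, \eqref{supply} gives
$\nu(\Bu+\Bs)\le\nu(\Bu)+ps+\sum_tw_t+p\sum_gx_g$. Since $J\ge p+2$, we get
\[
V\le Jk+\nu(\Bu)-(J-p-2)\sum_gx_g-(J-2)\sum_tw_t\le Jk+\nu(\Bu).
\qedhere
\]
\end{proof}

For the next two lemmas we assume that $3D>2k$. Fix a flag
$f_0=(t_0,g_0)$ with $u_{f_0}=-D$, and let $\cG$ be the set of lines
through $t_0$ other than $g_0$. Define the integers
\[
X_0=3D-2k>0,\qquad s_0=2(k-D).
\]
They satisfy $X_0+s_0=D$ and $3s_0=2(k-X_0)$.

A {\em star plan} is a plan with $X=X_0$ and $s=s_0$ in which $x$ vanishes
outside $\cG$ and $w$ vanishes outside $t_0$. If $s_0\ge0$, the star plans
correspond to the vectors $y\in\R_+^\cG$ with $\sum_gy_g\le X_0$, by
$x_g=y_g$ and $w_{t_0}=X_0-\sum_gy_g$. By assumption a), a point $t\ne t_0$
lies on at most one line of $\cG$. So the supply of a star plan is
\begin{equation}\label{star}
\sigma^*_f=
\begin{cases}
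D & \text{(i) if } f=f_0,\\
D-y_g & \text{(ii) if } f=(t_0,g) \text{ with } g\in\cG,\\
s_0+y_g & \text{(iii) if } f=(t,g') \text{ with } t\ne t_0,\
           t\in g\in\cG,\ g'\ne g,\\
s_0 & \text{(iv) otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{tostar}
Suppose that $3D>2k$. For every feasible plan there is a feasible star plan
of at least the same value.
\end{lemma}

\begin{proof}
Let $(x,w,s)$ be a feasible plan with supply $\Bs$ and value $V$.
Increasing $s$ preserves feasibility and the value, so we may assume that
$3s=2(k-X)$. Define $\varepsilon$ by $X=X_0+3\varepsilon$. Then
\[
s=s_0-2\varepsilon,\qquad s+X=D+\varepsilon .
\]
Let $\theta=\sum_{g\notin\cG}x_g+\sum_{t\ne t_0}w_t$ be the part of $X$
that does not supply $f_0$. Feasibility at $f_0$ says that
$s+X-\theta\ge D$. Hence
\[
0\le\theta\le\varepsilon ,
\]
and in particular $s_0\ge s\ge0$. Put $\gamma=2\varepsilon-\theta$, so that
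$\varepsilon\le\gamma\le2\varepsilon$. With the notation
$a^+=\max(a,0)$, define
\[
y_g=\min\bigl(X_0,\,(x_g-\gamma)^+\bigr),\qquad g\in\cG .
\]

First we check that $\sum_gy_g\le X_0$. This is clear if at most one $y_g$
is positive. If at least two are positive, then
\[
\sum_{g\in\cG}y_g\le\sum_{g\in\cG}x_g-2\gamma\le X-\theta-2\gamma
=X_0-\varepsilon+\theta\le X_0 .
\]
So $y$ defines a star plan. Let $\Bs^*$ be its supply and $V^*$ its value.

Next we claim that
\begin{equation}\label{dominate}
\sigma^*_f\ge\min(D,\sigma_f)\qquad\text{for every } f\in\cF .
\end{equation}
We go through the cases of \eqref{star}. Case (i) is clear. In case (ii),
\[
\sigma_f\le s+X-x_g\le D-(x_g-\gamma)
\qquad\text{and}\qquad
\sigma^*_f\ge D-(x_g-\gamma)^+ .
\]
In case (iii), $g$ is the only line of $\cG$ through $t$, so
\[
\sigma_f\le s+x_g+\theta=s_0+x_g-\gamma
\qquad\text{and}\qquad
\sigma^*_f=\min\bigl(D,\,s_0+(x_g-\gamma)^+\bigr).
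\]
In case (iv), $\sigma_f\le s+\theta\le s_0=\sigma^*_f$. This proves
\eqref{dominate}. Since $-u_f\le\min(D,\sigma_f)$, the star plan is
feasible.

It remains to compare the values. We have $\sigma_f\le s+X=D+\varepsilon$
for all $f$. So \eqref{dominate} gives $\Bs^*\ge\Bs-\varepsilon\one$, and
\[
\nu(\Bu+\Bs^*)\ge\nu(\Bu+\Bs)-p\varepsilon .
\]
For $g\in\cG$ we have $y_g\ge x_g-3\varepsilon$, because
$\gamma\le2\varepsilon$ and $x_g\le X_0+3\varepsilon$. Since
$|\cG|\le m-1$,
\[
\sum_{g\in\cL}x_g-\sum_{g\in\cG}y_g\le\theta+3(m-1)\varepsilon
\le(3m-2)\varepsilon .
\]
Now write \eqref{value} as $V=X+\sum_gx_g+J(k-X)-ps+\nu(\Bu+\Bs)$ and
compare term by term. With $J=p+m+1$ we obtain
\[
V^*-V\ge-3\varepsilon-(3m-2)\varepsilon+3J\varepsilon-2p\varepsilon
-p\varepsilon=2\varepsilon\ge0 .
\qedhere
\]
\end{proof}

\begin{lemma}\label{round}
Suppose that $3D>2k$. If there is a feasible star plan of value $V$, then
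there is an integral feasible star plan of value larger than $V-1$.
\end{lemma}

\begin{proof}
Let the given plan correspond to $y$, and consider the polytope
\[
Y=\Bigl\{y'\in\R^\cG:\ \lfloor y_g\rfloor\le y'_g\le\lceil y_g\rceil
\text{ for all } g,\quad \sum_gy'_g\le X_0\Bigr\}.
\]
It contains $y$. Its vertices are integral, because it is an integral box
cut by an integral bound on the sum of the coordinates.

By \eqref{star}, each feasibility condition either does not involve $y'$
or bounds a single coordinate $y'_g$ by an integer. Since $y$ satisfies
these conditions, so does every point of $Y$.

For $t\ne t_0$, the term $\nu_t(\Bu+\Bs^*)$ is either constant or of the
form $\min(\alpha,\beta+y'_g)$ with $\alpha,\beta\in\Z$. In both cases it
is an affine function on $Y$. So the value of the star plan of $y'\in Y$ is
$\varphi(y')+\psi(y')$, where $\varphi$ is affine and
\[
\psi(y')=\nu_{t_0}(\Bu+\Bs^*)
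=\min\Bigl(\{0\}\cup\{u_{(t_0,g)}+D-y'_g:g\in\cG\}\Bigr).
\]
Choose a vertex $y'$ of $Y$ with $\varphi(y')\ge\varphi(y)$. Since
$y'_g<y_g+1$ for all $g$, we have $\psi(y')>\psi(y)-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{normal}]
Let $(\Bu,j,k)$ be an integral point of the cone generated by $Q'$. Then
$k\ge0$. By Lemma~\ref{plans}, $j\ge0$ and there is a feasible plan of
value at least $j$. If $3D\le2k$, we apply Lemma~\ref{small}. If $3D>2k$,
we apply Lemmas~\ref{tostar} and~\ref{round}. In both cases we obtain an
integral feasible plan of value larger than $j-1$. This value is an
integer, so it is at least $j$. By Lemma~\ref{plans},
$(\Bu,j,k)\in Q'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, part 2]
The projective plane over the field with $q$ elements has $q^2+q+1$ points,
equally many lines, and $q+1$ lines through each point. Let $\cF$ consist
of any $d-2$ of its $(q+1)(q^2+q+1)$ flags, and keep only the points and
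lines that occur in $\cF$. Then assumptions a) and b) hold. Let $A$ be the
matrix of Definition~\ref{defA}. By \eqref{count},
\[
n-d\le9(q^2+q+1)+6(q+1)+6=9q^2+15q+21 .
\]
Since $2\Bh=\Bv_2+\Bv_4$, the semigroups $Q$ and $Q'$ generate the same
cone. Theorem~\ref{normal} gives $\Qsat=Q'$. By
Proposition~\ref{onehole}, $A$ is admissible and $H=\{\Bh\}$.
\end{proof}

\begin{rmk}
The semigroup $Q\times\N^e$ has the same codimension as $Q$, and its set of
holes is $\{\Bh\}\times\N^e$. Hence the term $c^2$ in Theorem~\ref{family}
cannot be replaced by $\kappa c^{3/2}$ for any $\kappa<1/27$, even if $d$
is large compared with $c$. Also, for a whole projective plane each column
$\Ba_f$ occurs on the right-hand side of exactly $q^2$ relations
\eqref{flagrel}. So Lemma~\ref{sparse} is sharp up to a constant factor.
\end{rmk}

\section{Simplicial cones and homogeneous matrices}\label{special}

We close with two situations in which $n-d$ does grow linearly. The first
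result extends the bound of \citet{GMV} from the orthant to all simplicial
cones.

\begin{prop}
Let $A$ be admissible, with $H$ finite and nonempty. If $K$ has exactly $d$
extreme rays, then $n\ge2d$.
\end{prop}

\begin{proof}
Let $\Ba_1,\dots,\Ba_d$ generate the extreme rays, and use coordinates with
respect to this basis of $\R^d$. Choose a linear form that is positive on
the columns, and a hole $\Bh$ at which it is smallest. Then
$\Bh-\Ba_j\notin K$ for all $j$, so every column exceeds $\Bh$ in some
coordinate. Fix $i\le d$, and take $j\ne i$ with $m_{ij}>0$ in
\eqref{fill}. Neither $\Ba_i$ nor $\Ba_j$ exceeds $\Bh$ in a coordinate
other than the $i$th. So for each $i\le d$ there are at least two columns
that exceed $\Bh$ in the $i$th coordinate only.
\end{proof}

We call $A$ {\em homogeneous} if a linear form, the {\em degree}, equals
$1$ on all columns. The matrices of marginals of contingency tables are
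homogeneous, and the degree is the sample size.

\begin{prop}\label{homog}
Let $A$ be admissible and homogeneous, with $H$ finite. If there is a hole
of degree $\delta$, then
\[
n\ge d+1+\frac{d-1}{\delta+1}.
\]
\end{prop}

\begin{proof}
Take the relations \eqref{fill} for this hole $\Bh$. Let $M$ be the
nonnegative $n\times n$ matrix with $M_{ij}=m_{ij}/\mu_i$ for $j\ne i$ and
with zero diagonal. Taking degrees in \eqref{fill} shows that the $i$th row
sum is $1+\delta/\mu_i$. By the Perron--Frobenius theorem, the spectral
radius $\rho$ of $M$ is an eigenvalue, and $1<\rho\le1+\delta$.

The rows of $M-I_n$ lie in the space $\{\Bx:A\Bx\in\R\Bh\}$, which has
dimension $c+1$. So the eigenvalues of $M$ are $d-1$ copies of $1$, one
copy of $\rho$, and $c$ further numbers of modulus at most $\rho$. The
trace is zero, so $d-1+\rho\le c\rho$. It follows that $c\ge1$ and
$d-1\le(c-1)(1+\delta)$.
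\end{proof}

For $\delta=1$, Proposition~\ref{homog} has the same numerical form as the
theorem of \citet{Zak} on linear normality of smooth projective varieties.
Here the variety is toric and may be singular.

The matrices of Section~\ref{construction} are not homogeneous. By
Proposition~\ref{homog}, in a homogeneous example with $n-d=O(d^{2/3})$
every hole would have degree $\Omega(d^{1/3})$. We leave two questions
open.

\begin{pr}
What is the order of growth of $n(d)-d$ between $d^{1/2}$ and $d^{2/3}$?
Are there homogeneous admissible matrices with $n=(1+o(1))d$ whose set of
holes is finite and nonempty?
\end{pr}

\end{document}
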